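# A Short Convergence Proof for Asynchronous Approximate Distributed ADMM in Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of nodes that minimize a sum of private convex costs by communicating asynchronously over a directed graph (digraph). For this problem, Jiang, Grammenos, Kalyvianaki and Charalambous introduced AsyAD-ADMM, an Alternating Direction Method of Multipliers (ADMM) in which $n$ nodes compute averages only up to a tolerance $\epsilon$. Their main theorem bounds the ergodic Lagrangian gap after $k$ iterations by an explicit $O(1/k)$ term plus $\mathcal O(\sqrt n\epsilon)$. We prove this theorem by completing one square, with no subgradients and no optimality condition for the averaging step. The original remainder is defined through bounds on the iterates. We recover it in that form and also bound it in terms of the initial data and the iteration count. A three-node example shows that, if the iterates are unbounded, a remainder independent of $k$ need not exist.

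## I. Introduction

This paper concerns the convergence analysis of distributed ADMM in digraphs. Earlier analyses fall into two groups, according to whether the subproblems are solved *(i)* exactly or *(ii)* approximately. For exact ADMM, He and Yuan [2] established the ergodic $O(1/k)$ rate, and Wei and Ozdaglar [3] obtained it for a distributed version. The shortest argument we know is that of Lu and Yang [4], who assemble the optimality conditions of the three updates into one matrix inclusion and then telescope a seminorm.

In digraphs, the averaging step is often approximate. Khatana and Salapaka [5] carried it out by synchronous finite-time consensus. Jiang *et al.* [1] then proposed the asynchronous algorithm AsyAD-ADMM, and Rikos *et al.* [6] stated a similar bound for a quantized variant. The proof in [1] combines subgradient conditions for both primal updates, applies a four-point identity twice, and takes boundedness of the iterates from the theory of exact ADMM [7]. The inexact result in [4, Theorem 3] does not apply directly. It needs a bounded region and small subgradient residuals, and approximate averaging guarantees neither.

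Here we prove the theorem of [1] from a single inequality, namely the quadratic growth of the local subproblem around its minimizer. The contributions are the following.

- We give a short, self-contained proof of [1, Theorem 1], with the same assumptions, the same $1/k$ term and an explicit remainder.
- We examine the boundedness of the iterates asserted in [1]. It holds for small $\epsilon$ when the costs are real-valued and the solution set is nonempty and bounded, but it fails in general. The main proof uses neither fact.

## II. Preliminaries

### A. Notation and graph theory

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The network is a digraph with nodes $v_1,\dots,v_n$ and diameter $D$. A vector $z\in\mathbb R^{np}$ has blocks $z_1,\dots,z_n\in\mathbb R^p$. The orthogonal projector $\Pi$ replaces every block by the mean $\frac1n\sum_j z_j$.

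### B. Quadratic growth

If $\varphi-\frac\rho2\|\cdot\|^2$ is proper and convex and $x^+$ minimizes $\varphi$, then

$$
\varphi(x^+)+\tfrac\rho2\|x-x^+\|^2\le\varphi(x)\quad\text{for all }x. \tag{1}
$$

Indeed, for $0<t<1$, evaluating $\varphi$ at $(1-t)x^++tx$ gives $\varphi(x^+)\le(1-t)\varphi(x^+)+t\varphi(x)-\frac\rho2t(1-t)\|x-x^+\|^2$. Rearrange, divide by $t$ and let $t\to0$. This inequality is a standard tool for proximal methods; see, e.g., [8].

## III. Problem Formulation

Node $v_i$ holds a cost $f_i$, and the network seeks a minimizer of $\sum_i f_i$. Following [1], each node keeps a copy $x_i$ of the decision variable, and the copies must agree up to $\epsilon>0$. Let $X=(x_1,\dots,x_n)$ and $F(X)=\sum_i f_i(x_i)$, and let $g$ be the indicator function of the convex set

$$
\mathcal C=\{z\in\mathbb R^{np}:\ \|z_i-z_j\|\le\epsilon\ \text{ for all }i,j\}.
$$

The problem is to minimize $F(X)+g(z)$ subject to $X=z$. Its Lagrangian is

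$$
L(X,z,\lambda)=F(X)+g(z)+\langle\lambda,X-z\rangle .
$$

**Assumption 1.** The costs $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ are proper, closed and convex.

**Assumption 2.** Some $(X^*,z^*,\lambda^*)$ satisfies $L(X^*,z^*,\lambda)\le L(X^*,z^*,\lambda^*)\le L(X,z,\lambda^*)$ for all $X,z,\lambda$.

The second inequality makes the saddle value finite, and the first then forces $X^*=z^*\in\mathcal C$. Hence the gap

$$
G(X,z):=L(X,z,\lambda^*)-L(X^*,z^*,\lambda^*)
$$

is convex and nonnegative, and

$$
G(X,z)=F(X)-F(z^*)+\langle\lambda^*,X-z\rangle\quad\text{for }z\in\mathcal C. \tag{2}
$$

## IV. Asynchronous Operation and Consensus

**Assumption 3.** The digraph is strongly connected, and the nodes know $D$ or an upper bound on it. Delays are at most $\bar\tau$ steps and are also bounded in real time.

In ratio consensus [9], node $v_i$ starts from the pair $(y_i,w_i)$, where $y_i$ is its input and $w_i=1$. At each step it divides its pair equally among itself and its out-neighbors, and adds the shares that have arrived. Every $(1+\bar\tau)D$ steps, the nodes record their ratios $y_i/w_i$. By the next check, min- and max-consensus have found the smallest coordinate box containing the recorded ratios. If its diagonal is shorter than $\epsilon$, the nodes return their current ratios $z_i$.

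As in [1], the protocol enters the analysis only through the requirement that defines approximate consensus. For input $y$, the output satisfies

$$
z\in\mathcal C,\qquad \|z_i-(\Pi y)_i\|\le\epsilon\quad\text{for all }i. \tag{3}
$$

To see how a box certifies (3), note that pairs are only split and added. Their total is therefore conserved, and each new ratio is a convex combination of earlier ones. A box containing all ratios at one instant thus contains all later ratios and the mean of the inputs. With delays, the box must also cover the messages in transit, for instance by recording the last $\bar\tau+1$ ratios of each node. See [10] for stopping rules under delays.

## V. Main Results

### A. The algorithm

Fix $\rho>0$ and arbitrary $z^0,\lambda^0$. For $k\ge1$, AsyAD-ADMM computes

$$
\begin{aligned}
X^k&=\operatorname*{argmin}_X\Big\{F(X)+\langle\lambda^{k-1},X\rangle+\tfrac\rho2\|X-z^{k-1}\|^2\Big\},\\
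z^k&=\text{the consensus output for the input }y^k:=X^k+\lambda^{k-1}/\rho,\\
\lambda^k&=\lambda^{k-1}+\rho(X^k-z^k).
\end{aligned}
\tag{4}
$$

The first and third updates separate across the nodes. In [1], the loop ends at a prescribed limit $k_{\max}$ or when a residual test is passed. We allow any number of iterations.

Put $\delta=\sqrt n\,\epsilon$, and let $\tilde z^k=\Pi y^k$ be the exact average. All that we need from the last two updates is

$$
z^k\in\mathcal C,\qquad \|z^k-\tilde z^k\|\le\delta,\qquad y^k=z^k+\lambda^k/\rho. \tag{5}
$$

### B. Convergence analysis

We use the usual Lyapunov function of ADMM [7],

$$
V_k=\frac1{2\rho}\|\lambda^k-\lambda^*\|^2+\frac\rho2\|z^k-z^*\|^2 .
$$

**Theorem 1 (Convergence).** *Let Assumptions 1–3 hold, and let $\bar X^k=\frac1k\sum_{s=1}^kX^s$ and $\bar z^k=\frac1k\sum_{s=1}^kz^s$. For every $k\ge1$,*

$$
\begin{aligned}
0&\le L(\bar X^k,\bar z^k,\lambda^*)-L(X^*,z^*,\lambda^*)\\
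&\le\frac1k\left(\frac1{2\rho}\|\lambda^*-\lambda^0\|^2+\frac\rho2\|X^*-z^0\|^2\right)+M_k\sqrt n\,\epsilon,
\end{aligned}
\tag{6}
$$

*where $M_k=\max_{1\le s\le k}\big(2\|\lambda^s\|+\rho\|z^*-\tilde z^s\|\big)$. Moreover,*

$$
M_k\le4\|\lambda^*\|+7\sqrt{\rho V_0}+12\rho k\sqrt n\,\epsilon. \tag{7}
$$

*Proof.* The proof is in Appendix I. ∎

**Remark 1.** In [1, Appendix], the term $\mathcal O(\sqrt n\epsilon)$ is defined as $(M_\lambda+\rho M_z)\sqrt n\epsilon$, where $M_\lambda$ and $M_z$ bound $\|\lambda^s\|$ and $\|z^*-\tilde z^s\|$ along the run. For any such bounds, $M_k\le2M_\lambda+\rho M_z$ for all $k$. Thus (6) is [1, Theorem 1], with a factor of at most 2 absorbed in the $\mathcal O$.

Estimate (7) is an addition that requires no knowledge of the iterates. It gives one constant for a whole run limited by $k_{\max}$. It also gives the constant $4\|\lambda^*\|+7\sqrt{\rho V_0}+12\rho$ for as long as $1/k\ge\sqrt n\epsilon$.

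**Remark 2.** The proof avoids two steps of [1] that are not valid in general.

First, [1] uses for $\tilde z^k$ the optimality condition of the projection of $y^k$ onto $\mathcal C$. Since $\tilde z^k$ is interior to $\mathcal C$, it is that projection only if $y^k=\tilde z^k$. The extra $\|\lambda^s\|$ in $M_k$ accounts for this difference.

Second, [1] obtains $M_\lambda$ and $M_z$ from a result on exact ADMM. For an infinite run with approximate averaging they need not be finite, as Section VI shows.

The next statement gives a condition under which they are finite. Coercivity plays a similar role in Zaslavski's study of proximal methods with persistent errors [11].

**Proposition 1.** *Suppose in addition that the $f_i$ are real-valued and that $\sum_i f_i$ has a nonempty bounded set of minimizers. For fixed $\rho,z^0,\lambda^0$, the iterates $\lambda^k$ and $\tilde z^k$ are bounded uniformly over all $k$ and all sufficiently small $\epsilon$. In particular, $\sup_kM_k<\infty$ for such $\epsilon$.*

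*Proof.* The proof is in Appendix II. ∎

## VI. Example

We show that Assumptions 1–3 alone do not give a remainder that is uniform over an infinite run. The graph and the costs are fixed, and the tolerance can be arbitrarily small.

*Costs.* Let $n=3$, $p=2$ and $\rho=1$. Let $a,b$ be the standard basis of $\mathbb R^2$, and put $d=(1,-2,1)$ and $h(x)=\|x\|-\langle b,x\rangle\ge0$. Take

$$
f_1(x)=f_3(x)=\langle a,x\rangle,\qquad f_2(x)=-2\langle a,x\rangle+h(x).
$$

With $\lambda_i^*=-d_ia$ we have

$$
L(X,z,\lambda^*)=h(x_2)+g(z)+\langle a,z_1-z_2\rangle+\langle a,z_3-z_2\rangle\ge h(x_2)-2\epsilon .
$$

The value $-2\epsilon$ is attained at $X^*=z^*=(-\epsilon a,0,-\epsilon a)$. So this is a saddle point, and $G(X,z)\ge h(x_2)$.

*Consensus.* Use the graph $v_1\leftrightarrow v_2\leftrightarrow v_3$ with $\bar\tau=1$, and let no message be delayed. Checks then occur every four steps. The weight matrix is

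$$
P=\begin{pmatrix}1/2&1/3&0\\1/2&1/3&1/2\\0&1/3&1/2\end{pmatrix}.
$$

It fixes $(2,3,2)$ and satisfies $Pd=-d/6$. Also, $(1,1,1)=\frac37(2,3,2)+\frac17d$. Hence, for inputs $y_i=m+d_iu$ with $m,u\in\mathbb R^2$, the ratios at an even time $t$ are $m+d_i\gamma_i(t)u$, where

$$
\gamma_1(t)=\gamma_3(t)=\frac7{6\cdot6^t+1},\qquad\gamma_2(t)=\frac7{9\cdot6^t-2}.
$$

Their box has diagonal $\sigma(t)\|u\|$, where $\sigma=\gamma_1+2\gamma_2$ is strictly decreasing.

Fix $N\in\{8,12,16,\dots\}$, write $\gamma_i=\gamma_i(N)$, and set

$$
r=\frac{1-\gamma_2}{1-\gamma_1}>1,\qquad q=b+2(1-r)a,
$$

$$
\xi=\frac{1-1/\|q\|}{1+2r}\,q,\qquad u=-\frac{a+\xi}{1-\gamma_1},\qquad\epsilon=\sigma(N-6)\|u\|.
$$

Since $\|q\|>1$, the vector $\xi$ is a positive multiple of $q$. Thus $h(\xi)>0$ and $u\ne0$. The check at time $t$ tests whether $\sigma(t-4)\|u\|<\epsilon$. So for inputs $m+d_iu$, the protocol stops exactly at time $N$.

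*Iterates.* We claim that

$$
z_i^k=k\xi+(2\gamma_2+d_i\gamma_i)u,\qquad\lambda_i^k=d_i(1-\gamma_i)u,\qquad X^k=z^k
$$

is a run of (4). Here $z_2^k=k\xi$, $\lambda_1^k=\lambda_3^k=-(a+\xi)$ and $\lambda_2^k=2r(a+\xi)$.

The identity $\xi/\|\xi\|=q-(1+2r)\xi$ gives $\nabla f_2(k\xi)=-2r(a+\xi)-\xi$ for $k\ge1$. Therefore

$$
\nabla f_i(z_i^k)+\lambda_i^{k-1}+(z_i^k-z_i^{k-1})=0,\qquad i=1,2,3,
$$

which verifies the $X$-update. The consensus inputs are $(k\xi+2\gamma_2u)+d_iu$, so the output is $z^k$. The multiplier stays constant because $X^k=z^k$. This proves the claim.

Consequently,

$$
G(\bar X^k,\bar z^k)\ge\frac{k+1}2\,h(\xi)\longrightarrow\infty\qquad(k\to\infty).
$$

As $N\to\infty$, we have $\xi\to0$ and $u\to-a$, so both $\epsilon$ and $V_0$ tend to zero. The gap can thus diverge for arbitrarily small tolerances and from starting points arbitrarily close to a saddle point.

## VII. Conclusions and Future Directions

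The ergodic bound for AsyAD-ADMM follows from quadratic growth of the local subproblem and one completed square. The consensus error appears in a single inner product, which the Cauchy–Schwarz inequality controls. The remainder is uniform in $k$ along bounded runs, and the example shows that some such restriction is necessary.

The divergence in the example comes from a persistent bias in the computed average. It would be of interest to know what can be guaranteed for protocols that remove this bias.

## Appendix I. Proof of Theorem 1

Telescoping $V_k$ and averaging are standard and are also used in [1], [3]. The vector $y^k$ is the Douglas–Rachford variable of ADMM [12].

Let $1\le s\le k$. Apply (1) to the $X$-update at the point $z^*$, and drop the nonnegative term $\frac\rho2\|X^s-z^{s-1}\|^2$ on the left:

$$
F(X^s)-F(z^*)+\langle\lambda^{s-1},X^s-z^*\rangle+\tfrac\rho2\|X^s-z^*\|^2\le\tfrac\rho2\|z^{s-1}-z^*\|^2 .
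$$

Adding $\frac1{2\rho}\|\lambda^{s-1}-\lambda^*\|^2$ to both sides completes a square:

$$
F(X^s)-F(z^*)+\langle\lambda^*,X^s-z^*\rangle+\tfrac\rho2\|y^s-z^*-\lambda^*/\rho\|^2\le V_{s-1}.
$$

Since $y^s=z^s+\lambda^s/\rho$, the last term on the left equals $V_s+\langle\lambda^s-\lambda^*,z^s-z^*\rangle$. By (2),

$$
G(X^s,z^s)\le V_{s-1}-V_s+\langle\lambda^s,z^*-z^s\rangle. \tag{8}
$$

Each block of $z^*\in\mathcal C$ is within $\epsilon$ of the mean of the blocks, so $\|z^*-\Pi z^*\|\le\delta$. By (5), $\Pi\lambda^s=\rho\Pi(\tilde z^s-z^s)$ has norm at most $\rho\delta$. Hence

$$
\begin{aligned}
\langle\lambda^s,z^*-z^s\rangle
&=\langle\lambda^s,z^*-\Pi z^*\rangle+\langle\Pi\lambda^s,z^*-\tilde z^s\rangle+\langle\lambda^s,\tilde z^s-z^s\rangle\\
&\le\big(2\|\lambda^s\|+\rho\|z^*-\tilde z^s\|\big)\delta\le M_k\delta .
\end{aligned}
\tag{9}
$$

Averaging (8) over $s=1,\dots,k$, and using that $G$ is convex and nonnegative, gives $0\le G(\bar X^k,\bar z^k)\le V_0/k+M_k\delta$. This proves (6).

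For the additional estimate (7), we use a self-bounding argument of the kind found in [13]. Since $G\ge0$, (8) and (9) give $V_s\le V_0+k\delta M_k$ for $s\le k$. By Cauchy–Schwarz, $2\|\lambda^s-\lambda^*\|+\rho\|z^s-z^*\|\le\sqrt{10\rho V_s}$. Therefore

$$
\begin{aligned}
M_k&\le2\|\lambda^*\|+\rho\delta+\sqrt{10\rho(V_0+k\delta M_k)}\\
&\le2\|\lambda^*\|+\rho\delta+\sqrt{10\rho V_0}+5\rho k\delta+\tfrac12M_k .
\end{aligned}
$$

Solving for $M_k$ yields (7). ∎

## Appendix II. Proof of Proposition 1

Let $J$ be the proximal map of $F/\rho$, and let $Ty=J(2\Pi y-y)+y-\Pi y$ be the Douglas–Rachford map. We use the classical fact [12] that $J$ and $T$ are firmly nonexpansive. In particular, both are 1-Lipschitz, and every fixed point $y^\circ$ of $T$ satisfies

$$
\|Ty-y^\circ\|^2\le\|y-y^\circ\|^2-\|Ty-y\|^2\quad\text{for all }y. \tag{10}
$$

By (4) and (5), $y^{k+1}=J(2z^k-y^k)+y^k-z^k$. Hence $\|y^{k+1}-Ty^k\|\le3\delta$ for $k\ge1$.

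We have $Ty=y$ exactly when $\rho(\Pi y-y)\in\partial F(\Pi y)$. This means that $y_i=x-\mu_i/\rho$ for some $x$ and some $\mu_i\in\partial f_i(x)$ with $\sum_i\mu_i=0$. By the subdifferential sum rule, the points $x$ that occur are precisely the minimizers of $\sum_if_i$. Real-valued convex functions have bounded subgradients on bounded sets, so the fixed points of $T$ form a nonempty bounded set.

Choose a closed ball $\mathcal B$, centered at a fixed point, whose interior contains all fixed points and $y^1$. This choice does not depend on $\epsilon$. By (10), the compact set $T(\mathcal B)$ lies in the interior of $\mathcal B$, at some distance $\eta>0$ from the boundary. If $3\delta\le\eta$, induction gives $y^k\in\mathcal B$ for all $k\ge1$. The bounds on $\tilde z^k=\Pi y^k$ and $\lambda^k=\rho(y^k-z^k)$ now follow from (5). ∎
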